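\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Selecting the splicing threshold and the number of components\\ of a mixture composite model by BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture composite model describes claim sizes by a Gamma mixture below a threshold and a Lomax tail above it. The threshold and the number of components are often set by hand, because a likelihood dominated by small claims is not trusted with the tail. We prove that the ordinary BIC can choose both. We consider $n$ independent, identically distributed claims without covariates, and optimize the BIC globally with Gamma dispersions at least $n^{-\kappa}$, where $2\le\kappa<3$. The true density is assumed to have a power-type envelope and a tail that is Lomax with index $\alpha$ up to a relative error $O(y^{-\rho})$. It need not be smooth or belong to the model. The selected fit then estimates $\alpha$ at the rate $n^{-\rho/(\alpha+2\rho)+o(1)}$, whose exponent is minimax. The same rate holds for the relative error of all survival probabilities up to polynomially large claim sizes. In contrast, the BIC with $\kappa>3$ and the AIC with $\kappa\ge2$ leave at most $(\log n)^9$ claims above the threshold.
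\end{abstract}

\section{Introduction}

\citet{FTW} model claim severities by splicing a finite Gamma mixture to a Lomax tail. Before any covariates enter, they have to fix the splicing threshold $\tau$ and the number $g$ of Gamma components. For their motor insurance data they read $\tau$ from a mean excess plot and choose $g$ by inspecting the modes of the density. They set information criteria aside, since these spend many components on small claims. Their closing section asks for an automatic choice of $g$ and points out that the choice of $\tau$ is subjective.

A satisfactory answer would be one fitting rule with three properties:
\begin{enumerate}
\item \textbf{Automatic selection}: It determines $\tau$, $g$ and all other parameters from the data.
\item \textbf{Robustness to the body}: It remains valid when the density of small claims is multimodal, discontinuous and outside the model.
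\item \textbf{Tail accuracy}: Its error has the best exponent available to methods designed for the tail alone.
\end{enumerate}
Three lines of earlier work bear on these requirements.
\begin{itemize}
\item \textbf{Splicing with an estimated threshold} treats $\tau$ as a parameter of the likelihood; see \citet{BLG} and \citet{CA}. \citet{NGL} use a Gamma mixture for the body, and \citet{HS} implement likelihood fitting of such models. The reviews of \citet{SM} and \citet{BD} describe many variants. We know of no convergence rate for the tail of these fits when the true tail is only approximately Pareto.
\item \textbf{Global fits with a separately tuned tail} limit the influence of the body. \citet{RVBA} choose $\tau$ by a preliminary extreme value analysis. \citet{Fung} downweights small claims and proves consistency of the tail index along suitable sequences of weights, which the user supplies.
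\item \textbf{Adaptive tail index estimators} discard the body. \citet{Hall} identified the optimal sample fraction, and \citet{HW} established the minimax rate. \citet{DK}, \citet{GS}, \citet{CK}, \citet{BT} and \citet{LST} choose the fraction by comparing thresholds, in the spirit of \citet{Lep}. The best of these rules lose only a power of $\log\log n$, but they do not fit the whole distribution.
\end{itemize}

The usual theory of mixture density estimation does not settle the question. Hellinger consistency does not identify a tail index \citep{LLD}. Moreover, for a rough body the lack of fit, measured in log-likelihood, can be a power of $n$, while the comparisons that locate the threshold involve only powers of $\log n$.

We show that the BIC of \citet{Sch} has all three properties. Our setting is an i.i.d.\ sample without covariates, a true density with a power-type envelope, a dispersion floor $n^{-\kappa}$ with $\kappa\ge2$, and a fit within $(\log n)^2$ of the global optimum. There are three results.

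Firstly, the fitted survival function is as accurate as the empirical one at every level, up to logarithmic factors. No smoothness is required.

Secondly, suppose that $\kappa<3$ and that the tail is Lomax with index $\alpha$ up to a relative error $O(y^{-\rho})$. Then the BIC fit attains the minimax exponent $\rho/(\alpha+2\rho)$ for the tail index, without knowing $\alpha$ or $\rho$. It extrapolates polynomially far beyond the sample at the same rate. If the relative error is asymptotic to a nonzero multiple of $y^{-\rho}$, with $\rho\ne1$, the selected number of exceedances has Hall's optimal exponent. This is our main result.

Finally, the bound $3$ on $\kappa$ cannot be raised. Under the same conditions on the density, the threshold escapes to the top of the sample if $\kappa>3$, or if the AIC is used.

Section~\ref{sec:model} describes the model and Section~\ref{sec:method} the selection rule. Section~\ref{sec:asym} states the theorems and explains their mechanism. Section~\ref{sec:disc} discusses their limitations. The proofs are in the Appendix.

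\section{Modeling framework}\label{sec:model}

Let $f(y;\mu,\phi)$ be the Gamma density with mean $\mu$ and dispersion $\phi$, that is, with shape $1/\phi$. Let $F$ be its distribution function. Without covariates, the density of \citet{FTW} is
\begin{equation}\label{eq:model}
h_Y(y;\Phi)=\sum_{j=1}^g\pi_j\frac{f(y;\mu_j,\phi_j)}{F(\tau;\mu_j,\phi_j)}1\{y\le\tau\}
+\pi_{g+1}\frac{\eta(\tau+\theta)^\eta}{(y+\theta)^{\eta+1}}1\{y>\tau\}.
\end{equation}
The weights $\pi_j$ are positive and sum to one, and $\eta$ is the tail index. The vector $\Phi$ collects all parameters, including $g$ and $\tau$.

We observe independent claims $Y_1,\dots,Y_n$ with density $f_0$ and survival function $S_0$. We do not assume that $f_0$ has the form \eqref{eq:model}. The likelihood is unbounded, because a component can collapse onto one claim. We therefore fix $\kappa\ge2$ and impose
\begin{equation}\label{eq:space}
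n^{-\kappa}\le\phi_j\le n,\qquad 0<\eta\le n^\kappa,\qquad\theta\ge0,\qquad \min_iY_i\le\tau\le\max_iY_i .
\end{equation}
The means $\mu_j>0$ and the order $g\ge1$ are unrestricted. For $\kappa=2$, the dispersion floor only asks that each Gamma density have a coefficient of variation of at least $1/n$.

\section{Selection method}\label{sec:method}

Given a penalty $\lambda_n$ per component, define
\begin{equation}
\mathcal F_n(\Phi)=\sum_{i=1}^n\log h_Y(Y_i;\Phi)-\lambda_ng .
\end{equation}
Each component has three parameters. Thus the BIC corresponds to $\lambda_n=\frac32\log n$ and the AIC to $\lambda_n=3$.

A \emph{selected fit} is any $\hat\Phi$ satisfying \eqref{eq:space} and
\[
\mathcal F_n(\hat\Phi)\ge\sup_\Phi\mathcal F_n(\Phi)-(\log n)^2,
\]
where the supremum is over \eqref{eq:space}. The supremum is finite (Appendix~\ref{app:basic}), so selected fits exist. We write $\hat g$, $\hat\tau$, $\hat\eta$ and $\hat S$ for the order, threshold, tail index and survival function of a selected fit. The number of claims above $\hat\tau$ is $\hat n_t$.

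\section{Asymptotic properties}\label{sec:asym}

Fix $A>1$. We use two conditions on the true density.
\begin{enumerate}[font=\bfseries,label=R\arabic*.]
\item $yf_0(y)\le A\min(y,1/y)^{1/A}$ for all $y>0$.
\item There are $\alpha,\rho,c_0\in[1/A,A]$ and $\theta_0\in[0,A]$ such that
\[
f_0(y)=c_0(y+\theta_0)^{-\alpha-1}\{1+R_0(y)\},\qquad |R_0(y)|\le Ay^{-\rho},\qquad y\ge A .
\]
\end{enumerate}
Condition \textbf{R1} allows jumps, gaps and infinitely many modes. For $\theta_0=0$, condition \textbf{R2} is the second-order condition of \citet{HW}.

We say that a statement holds \emph{with high probability} if it holds for all selected fits on an event whose probability tends to one. The convergence is uniform over the densities that satisfy the stated conditions with the same $A$.

\begin{theorem}\label{thm:cal}
Assume \textbf{R1}, $\kappa\ge2$ and $1\le\lambda_n=O(\log n)$. With high probability,
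\[
\sup_{y>0}\Big|\sqrt{\hat S(y)}-\sqrt{S_0(y)}\Big|\le\frac{(\log n)^5}{\sqrt n}.
\]
\end{theorem}

Thus the relative error of $\hat S(y)$ is at most of order $(\log n)^5/\sqrt{nS_0(y)}$ whenever this quantity is small. This says nothing about extrapolation, which depends on where the threshold lies. The main theorem locates it.

\begin{theorem}\label{thm:main}
Assume \textbf{R1} and \textbf{R2}. Let $2\le\kappa<3$ and $\lambda_n=\frac32\log n$, and put $r=\rho/(\alpha+2\rho)$. For every $\delta>0$, statements (a) and (b) hold with high probability.
\begin{enumerate}[font=\bfseries,label=(\alph*)]
\item Selected threshold: $\hat\tau\le n^{1/(\alpha+2\rho)+\delta}$ and $\hat n_t\ge n^{2r-\delta}$.
\item Tail accuracy: $|\hat\eta-\alpha|\le n^{-r+\delta}$, and
\[
\Big|\log\frac{\hat S(y)}{S_0(y)}\Big|\le n^{-r+\delta}(1+\log_+y)\qquad\text{for all }y>0 .
\]
\item Exact exponent: Suppose also that $f_0$ is fixed, $\rho\ne1$ and $y^\rho R_0(y)\to D_0\ne0$ as $y\to\infty$. Then, in probability,
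\[
\frac{\log\hat\tau}{\log n}\to\frac1{\alpha+2\rho},\qquad\frac{\log\hat n_t}{\log n}\to\frac{2\rho}{\alpha+2\rho}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:risk}
Assume the conditions of Theorem~\ref{thm:main}(b), and fix $K,\delta>0$. With high probability, the fit estimates all of the following with relative error at most $n^{-r+\delta}$:
\begin{itemize}
\item the probabilities $S_0(y)$ for $y\le n^K$;
\item the Values-at-Risk at levels $1-p$ for $n^{-K}\le p\le1/\log n$;
\item the stop-loss premiums $\int_y^\infty S_0$ for $0\le y\le n^K$, provided that $\alpha\ge1+1/A$.
\end{itemize}
\end{corollary}

\begin{remark}
The exponent $r$ for the tail index cannot be improved. This is the result of \citet{HW}, and the standard two-point argument applies to our class. Take $\alpha,\rho\in(1/A,A)$, $T=n^{1/(\alpha+2\rho)}$ and $\varepsilon=T^{-\rho}=n^{-r}$. On $[1,\infty)$, let $f_0(y)=\alpha y^{-\alpha-1}$ and $f_1\propto f_0\min\{1,(y/T)^{-\varepsilon}\}$. Since $\varepsilon\log(T/y)\le y^{-\rho}/\rho$, the density $f_1$ satisfies \textbf{R1} and \textbf{R2} with index $\alpha+\varepsilon$ for large $n$. Its $\chi^2$-divergence from $f_0$ is $O(\varepsilon^2T^{-\alpha})=O(1/n)$. Hence no estimator has error $o_P(n^{-r})$ under both densities.
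\end{remark}

The proof of Theorem~\ref{thm:main} leaves the fitted body in place and modifies only its upper end. The lack of fit among small claims therefore cancels from every comparison.

A low threshold cannot cause a large bias. Any fit can be cut at any point, and its body extended to a higher threshold, with $O((\log n)^8)$ extra components. If the Lomax part disagreed with the data by more than the price of these components, the BIC would buy them. In this sense it performs the comparisons across thresholds that \citet{GS} carry out explicitly.

It is harder to rule out a high threshold. We show that a component in the tail gains at most $\gamma\log n$ by overfitting, with $\gamma<3/2$. From this we deduce that only $O(\log n)$ components remain polynomially far above the optimal threshold. If the body continued over a further polynomial range, it would fit a power law with a bounded number of components per decade. A gap theorem shows that this is impossible, whatever their shapes.

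The last theorem shows that the comparison between overfitting and penalty is essential.

\begin{theorem}\label{thm:fail}
Assume \textbf{R1} and \textbf{R2}. Let $\kappa\ge2$ and $1\le\lambda_n\le(\kappa/2-\delta)\log n$ for some $\delta>0$. Then $\hat n_t\le(\log n)^9$ with high probability. This applies to the BIC for every $\kappa>3$ and to the AIC for every $\kappa\ge2$.
\end{theorem}

\section{Discussions}\label{sec:disc}

The observation of \citet{FTW} that the BIC spends many components on small claims is compatible with our results. Under the conditions of Theorem~\ref{thm:main}, those components do not affect the exponent of the tail error, and the same criterion locates the threshold. The proof uses the free dispersions of their model: cutting a mixture cheaply takes components of many different widths. It does not cover the common-scale Erlang mixtures of \citet{RVBA}.

The results are asymptotic and concern near-global optima, which an EM algorithm need not find. The factor $n^\delta$ is larger than the iterated logarithm lost by the best dedicated tail estimators. Our gap argument is qualitative, and we do not know whether this factor can be replaced by a power of $\log n$. We have not settled the BIC for $\kappa<2$ or $\kappa=3$, and we have not treated distributions with atoms. Covariates also remain open: our theorems cover the covariate-free step at which \citet{FTW} choose $g$ and $\tau$.

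\appendix
\section{Proofs of the results in Section~\ref{sec:asym}}

Several tools below have classical origins. Reducing a mixture by Carath\'eodory's theorem follows \citet{GV}. Approximating a Pareto density by exponentials is as in \citet{FW}. The overfitting bound is a coding argument in the tradition of \citet{BC} and \citet{Zhang}. Lemma~\ref{lem:gap} adapts the idea of the Hadamard--Ostrowski gap theorems \citep[Chapter~7]{Tit}.

\subsection{Notation and basic facts}\label{app:basic}

Put $\Lambda=\log n$ and take $n$ large. Constants $C,c>0$ may change between occurrences. They depend only on $A$, $\kappa$, $\delta$, the bound on $\lambda_n/\Lambda$, and constants fixed in the statement at hand. We write $\|\cdot\|_I$ for the supremum norm on $I$.

We work with $U_i=\log Y_i$, whose density satisfies $p_0(u)\le Ae^{-|u|/A}$. Let $N(I)$ be the number of $U_i$ in $I$. Put $M=\lceil2A\Lambda\rceil$ and $J=[-M,M]$. With probability tending to one,
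\begin{equation}\label{eq:E}
N(J)=n,\qquad\Big|N(I)^{1/2}-\Big(n\int_Ip_0\Big)^{1/2}\Big|\le C\Lambda^{1/2}\quad\text{for all intervals }I .
\end{equation}
For the second statement, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of order $i/n$, and use monotonicity. We work on this event. In particular, an interval of length $O(\Lambda/n)$ contains $O(\Lambda)$ observations.

On the logarithmic scale, a weighted Gamma density is a \emph{kernel}
\[
k(u)=\exp(\omega+au-be^u),\qquad a,b>0 .
\]
We call $a$ its shape, and call $k$ \emph{admissible} if $1/n\le a\le n^\kappa$. A \emph{mixture} is a finite sum of kernels. Kernels are log-concave. The product of two kernels is a kernel, and their shapes add. If $k$ has mode $\zeta$, then $(\log k)'(u)=a(1-e^{u-\zeta})$. Consequently
\begin{equation}\label{eq:slope}
(\log k)'\ge a/2\ \text{ on }(-\infty,\zeta-1],\qquad(\log k)'\le-a\ \text{ on }[\zeta+1,\infty),
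\end{equation}
and
\begin{equation}\label{eq:leftmass}
\int_{-\infty}^xk\le(1+2/a)\,k(x)\qquad\text{if }x\le\zeta .
\end{equation}

A \emph{composite function} with $g$ kernels has the form
\[
p(u)=\sum_{j=1}^gk_j(u)1\{u\le s\}+q(u)1\{u>s\},\qquad q(u)=we^u(e^u+\theta)^{-\eta-1}.
\]
Here the $k_j$ are admissible, $w>0$, $\theta\ge0$, $0<\eta\le n^\kappa$ and $\min U_i\le s\le\max U_i$. We do not require $\int p=1$. Define
\[
L_B(p)=\sum_{U_i\in B}\log p(U_i)-n\int_Bp,\qquad L=L_\R .
\]
Let $\hat p$ be the density of a selected fit on this scale, with kernels $\hat k_j$, threshold $\hat s=\log\hat\tau$ and tail $\hat q$. Normalizing a composite function gives a density of the model and does not decrease $L$. Hence every composite function $p$ with $g$ kernels satisfies
\begin{equation}\label{eq:opt}
L(p)-\lambda_ng\le L(\hat p)-\lambda_n\hat g+\Lambda^2 .
\end{equation}

We have $k(u)\le a\int_{-\infty}^uk$ and $q(u)\le\eta\int_u^\infty q$. So every normalized composite function is at most $n^\kappa$, and $\sup\mathcal F_n$ is finite. We shall repeatedly add the admissible \emph{floor kernel}
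\[
k_0(u)=e^{2A+2}n^{-2}\exp(u/\Lambda-e^{u-M}),\qquad k_0\ge n^{-2}\text{ on }J,\qquad\int_{-\infty}^Mk_0\le C\Lambda n^{-2}.
\]
It absorbs approximation errors of size $O(n^{-3})$ on $J$. Applying \eqref{eq:opt} with body $k_0$, threshold $\max U_i$ and a tail of mass $n^{-2}$ gives $\hat g\le Cn\Lambda\le n^2$. Thus errors of size $O(n^{-5})$ in each fitted kernel add up to $O(n^{-3})$.

\subsection{Compressing and cutting mixtures}

Logarithms of kernels lie in the real vector space $V=\operatorname{span}\{1,u,e^u\}$.

\begin{lemma}\label{lem:V}
Let $v\in V$, let $I$ be a compact interval of positive length, and put $d=\min(|I|,1)$. At all complex points within distance $d$ of $I$,
\[
|v'|\le C\|v\|_I/d,\qquad|v''|\le C\|v\|_I/d^2 .
\]
\end{lemma}

\begin{proof}
By passing to a subinterval and translating, assume $I=[0,d]$. In the variable $x=u/d$, a basis of $V$ is $1$, $x$ and $(e^{dx}-1-dx)/d^2$. This basis extends continuously to $d=0$, where it is $1,x,x^2/2$. By compactness of $0\le d\le1$, the coefficients of $v$ are at most $C\|v\|_I$. Differentiating gives the claim.
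\end{proof}

A \emph{reweighting} of $\sum k_j$ is a mixture $\sum z_jk_j$ with $z_j\ge0$.

\begin{lemma}[Compression]\label{lem:comp}
In both parts below, the reweighting can be chosen to preserve the integral over one prescribed interval.
\begin{enumerate}[label=(\alph*)]
\item Fix $K$. Let $I\subset J$ be a closed interval and $x\in I$. Suppose that $k_j(x)\ge n^{-K}\|k_j\|_I$ for all $j$ and that $\sum\|k_j\|_I\le n^K$. Then some reweighting with $O(\Lambda^3)$ terms is within $n^{-3}$ of $\sum k_j$ on $I\setminus(x-1/n,x+1/n)$ and satisfies $\sum z_j\|k_j\|_I\le n^K$.
\item Let $t\in J$ and $8\le\ell\le\Lambda$. Consider the sum of those $\hat k_j$ that reach the level $n^{-5}$ on $(t+\ell,\hat s]$. Some reweighting with $O(\Lambda^2/\ell)$ terms is within $n^{-3}$ of this sum on $[-M,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that, on the set in question, each kernel $k_j$ is within $\varepsilon_j$ of an element of a common linear space of dimension $D$. Carath\'eodory's theorem for cones gives multipliers $z_j\ge0$, at most $D+2$ of them nonzero, that preserve the sum of the approximants, the sum $\sum\varepsilon_j$ and the prescribed integral. The error of this reweighting is at most $2\sum\varepsilon_j$. It remains to find the spaces.

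(a) Take $\varepsilon_j=n^{-K-4}\|k_j\|_I$, so that $\sum\|k_j\|_I$ is preserved. Partition the set into $O(\Lambda^2)$ cells such that a cell at distance $d$ from $x$ has length at most $c\min(d,1)/\Lambda$. On a cell where $k_j\le\varepsilon_j$, approximate $k_j$ by zero.

On any other cell, choose $u$ with $k_j(u)>\varepsilon_j$. By concavity, $|\log(k_j/\|k_j\|_I)|\le(K+4)\Lambda$ between $x$ and $u$. For small $c$, Lemma~\ref{lem:V} gives $|k_j|\le e\|k_j\|_I$ on the complex disc about $u$ of radius $2c\min(d,1)/\Lambda$. A Taylor polynomial of degree $C\Lambda$ therefore has error at most $\varepsilon_j$ on the cell. These piecewise polynomials lie in a space of dimension $O(\Lambda^3)$.

(b) Let $k$ be one of the kernels, with $k(u)\ge n^{-5}$ at some $u\in(t+\ell,\hat s]$. Put $\beta=be^u$. Since $k(u-1)\le n^\kappa$, we have $-a+\beta(1-e^{-1})\le C\Lambda$, so $\beta\le2a+C\Lambda$. For $\re z\le u-4$ it follows that
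\[
\log|k(z)/k(u)|\le-4a+2\beta\le C\Lambda .
\]
Hence $|k|\le n^C$ on the half-plane $\re z\le t+\ell/2$. Divide $[-M,t]$ into $O(\Lambda/\ell)$ cells of length at most $\ell/4$. On each cell, a Taylor polynomial of degree $C\Lambda$ has error at most $\varepsilon_j=n^{-6}$.
\end{proof}

Call a quantity \emph{negligible} if it is $O(e^{-c\Lambda^2})$, and write $\approx$ for equality up to a negligible error. Put $Z_x=[x-16\Lambda/n,\,x+16\Lambda/n]$.

\begin{lemma}[Cut-off functions]\label{lem:chi}
For $x\in J$ there are mixtures $\chi_-$ and $\chi_+$ of $O(\Lambda^5)$ kernels, with shapes in $[1,n^2/2]$, that have the following properties. Both are at most $1$ on $\R$, up to a negligible error, and $\chi_\pm(x)\approx0$. On $J\setminus Z_x$, we have $\chi_-\approx1$ to the left of $x$ and $\chi_+\approx1$ to the right of $x$.
\end{lemma}

\begin{proof}
Translate $x$ to $0$. For $0<d\le1$, put $a=\Lambda^2/d^2$ and $h=d/\Lambda^2$. For a set $I\subset\R$, define
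\[
G_{d,I}(u)=h\sum_{z\in I\cap h\Z}\varphi_a(u-z),\qquad\varphi_a(v)=\frac{a^a}{\Gamma(a)}e^{av-ae^v}.
\]
The Fourier transform of the probability density $\varphi_a$ has modulus
\[
\frac{|\Gamma(a+it)|}{\Gamma(a)}=\prod_{l\ge0}\Big(1+\frac{t^2}{(a+l)^2}\Big)^{-1/2}\le\Big(1+\frac{t^2}{4a^2}\Big)^{-a/2}.
\]
At $t=2\pi m/h$, Bernoulli's inequality bounds this by $(1+\pi^2m^2)^{-\Lambda^2/2}$. Poisson summation therefore gives $G_{d,\R}\approx1$.

Also $\varphi_a(v)\le\sqrt a\exp\{-a\min(v^2,|v|)/3\}$. For $|v|\ge d/4$ this gives $h\varphi_a(v)\le\exp\{-\Lambda^2|v|/(12d)\}$. Summing a geometric series shows that $G_{d,I}\approx0$ at distance at least $d/4$ from $I$. In particular,
\begin{equation}\label{eq:apart}
G_{d,I}\,G_{2d,I'}\approx0\quad\text{on }\R\qquad\text{if }d\le1/2\text{ and }\operatorname{dist}(I,I')\ge d .
\end{equation}

Let $d_i=2^{-i}$ for $0\le i\le i_*$, where $4\Lambda/n\le d_{i_*}<8\Lambda/n$. Put $H_i=G_{d_i,(-\infty,-d_i]}$. By \eqref{eq:apart},
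\[
H_i-H_{i-1}=H_i(1-H_{i-1})-H_{i-1}(1-H_i)\approx G_{d_i,(-3d_i,-d_i]}\,G_{2d_i,(-2d_i,0]}.
\]
Define
\[
\chi_-=G_{1,(-\Lambda^2,-1]}+\sum_{i=1}^{i_*}G_{d_i,(-3d_i,-d_i]}\,G_{2d_i,(-2d_i,0]}.
\]
Each summand is a mixture of $O(\Lambda^4)$ kernels with shapes in $[\Lambda^2,n^2/8]$. The sum telescopes. Up to negligible errors, $\chi_-\le H_{i_*}$ on $\R$ and $\chi_-=H_{i_*}$ on $[-2M,2M]$. This proves the assertions about $\chi_-$. For $\chi_+$, reflect all the sets $I$; the estimates above do not depend on the side.
\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
Fix $K$. Let $x\le x'$ lie in $J$, and let $I$ be $(-\infty,x]$ or $[x,x']$. Let $k$ be admissible, with $\|k\|_I+\int_Ik\le n^K$. Suppose that $k(x)\ge n^{-5}$ or that its shape is at most $n^\kappa/2$. Then there is a possibly empty mixture $k^I$ of $O(\Lambda^5)$ admissible kernels such that
\[
k^I\ge k-n^{-5}\ \text{ on }(I\cap J)\setminus Z_x,\qquad\int_{-\infty}^{x'}k^I\le\int_Ik+n^{-5}.
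\]
\end{lemma}

\begin{proof}
First suppose $a>n^\kappa/2$. If $k(u)\ge n^{-5}$ at some $u\in I\setminus\{x\}$, then $v=\log k$ is $O(\Lambda)$ between $u$ and $x$. Since $a=v'-v''$, Lemma~\ref{lem:V} gives $|u-x|\le C\sqrt\Lambda/n$. So $u\in Z_x$, and we can take $k^I=0$.

Now suppose $a\le n^\kappa/2$. Expand $k\chi_-$ if $I=(-\infty,x]$, and $k\chi_+$ otherwise. Each term is an admissible kernel of shape at least one, and is negligible at $x$. Delete the terms whose mode is at $x$ or on the side of $x$ opposite to $I$. By unimodality, these are negligible on $I$.

If $I=(-\infty,x]$, the remaining terms are negligible on $[x,x']$. If $I=[x,x']$, they have negligible integral over $(-\infty,x]$, by \eqref{eq:leftmass}. In both cases their sum has the required properties, by Lemma~\ref{lem:chi}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal}}

Say that $\hat k_j$ \emph{crosses} $x$ if $\hat k_j(x)\ge n^{-5}$.

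\begin{lemma}\label{lem:cross}
At most $C\Lambda^3$ fitted kernels cross any point $x\in[-M,\hat s]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:comp}(a) to the crossing kernels with $I=[-M,\hat s]$, preserving their integral over $(-\infty,\hat s]$. Add $k_0$. The new composite function dominates $\hat p$ at every observation at distance at least $1/n$ from $x$. Each of the other $O(\Lambda)$ observations loses at most $(\kappa+2)\Lambda$ in $L$, and the total mass increases by less than $1/n$. So $L$ decreases by at most $C\Lambda^2$. Now use \eqref{eq:opt} and $\lambda_n\ge1$.
\end{proof}

\begin{lemma}[Splicing]\label{lem:splice}
Let $x\in J$ and $z\in[1/2,2]$. Put $p_{x,z}=\hat p\,(1\{u\le x\}+z1\{u>x\})$ and $t=\max(x,\hat s)$. There is a mixture $P$ of at most $\hat g+C\Lambda^8$ admissible kernels such that $P\ge n^{-2}$ on $J$,
\[
P\ge p_{x,z}\ \text{ on }[-M,t]\setminus Z_{\min(x,\hat s)},\qquad\int_{-\infty}^tP\le\int_{-\infty}^tp_{x,z}+\frac1n .
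\]
Consequently $L_{(-\infty,t]}(P)\ge L_{(-\infty,t]}(p_{x,z})-C\Lambda^2$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:cut} with $x'=t$.

Suppose $x<\hat s$. Replace each kernel $k$ crossing $x$ by $k^{(-\infty,x]}+zk^{[x,\hat s]}$. Keep each other kernel unchanged if its mode is below $x$, and multiply it by $z$ otherwise. For each kernel the pointwise error is $O(n^{-5})$. By \eqref{eq:leftmass} and $a\ge1/n$, the excess mass is $O(n^{-4})$. Adding $k_0$ completes the construction.

Suppose $x\ge\hat s$. Replace each kernel $k$ crossing $\hat s$ by $k^{(-\infty,\hat s]}$. Keep each other kernel if its mode is below $\hat s$, and delete it otherwise. The errors are as before. It remains to represent $\hat q$ on $I=[\hat s,x]$. We have
\[
\hat q(u)=\frac{\hat w}{\Gamma(\hat\eta+1)}\int_0^\infty b^{\hat\eta}e^{-b\hat\theta}\exp(u-be^u)\,db .
\]
A finite Riemann sum $\sum k_j$ of kernels of shape one is within $n^{-3}$ of $\hat q$ on $I$. These kernels satisfy $\|k_j\|_I\le e^{2M}k_j(\hat s)$ and $\sum k_j(\hat s)\le n^\kappa+1$. Lemma~\ref{lem:comp}(a), applied at the point $\hat s$, reduces them to $O(\Lambda^3)$ kernels with the same total integral over $I$. Replace each resulting kernel $k$ by $k^I$, and add $k_0$.

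In both cases $O(\Lambda^3)$ kernels were cut, by Lemma~\ref{lem:cross}. This gives the count. The last assertion holds because $Z_{\min(x,\hat s)}$ contains $O(\Lambda)$ observations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Let $-M\le x\le\max U_i$, $N_x=N((x,\infty))$ and $\hat N_x=n\hat S(e^x)$. Splice the mixture $P$ of Lemma~\ref{lem:splice} to $z\hat q$ at $t$. By \eqref{eq:opt},
\[
N_x\log z-(z-1)\hat N_x\le C\Lambda^9,\qquad1/2\le z\le2 .
\]
Take $z=1+h$ with $h=(N_x-\hat N_x)/\{2(N_x+\hat N_x)\}$, and use $\log(1+h)\ge h-h^2$. This gives
\begin{equation}\label{eq:cal}
\big(N_x^{1/2}-\hat N_x^{1/2}\big)^2\le\frac{(N_x-\hat N_x)^2}{N_x+\hat N_x}\le C\Lambda^9 .
\end{equation}
The bound extends to $x<-M$, where $N_x=n$, and to $x>\max U_i$, where $N_x=0$, by monotonicity of $\hat S$. Together with \eqref{eq:E}, it proves the theorem.
\end{proof}

\subsection{The number of components in the tail}

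In this subsection, assume the conditions of Theorem~\ref{thm:main}. Call the points of $n^{-1}\Z$ \emph{grid points}, and let $t_*$ be the least grid point with $e^{(\alpha+2\rho)t_*}\ge n$. By \textbf{R2},
\[
np_0\le Cn^{2r}\ \text{ on }[t_*-2,\infty),\qquad p_0\ge n^{-C}\ \text{ on }[t_*,M].
\]
We have $r\le r_A:=A^2/(1+2A^2)<1/2$. Since also $\kappa<3$, we can fix $\gamma$ with
\[
\max(\kappa/2,\,3r_A)<\gamma<3/2 .
\]
Let $q_0(u)=c_0e^u(e^u+\theta_0)^{-\alpha-1}$. Let $m(t)$ be the number of fitted kernels that reach the level $n^{-5}$ on $(t,\hat s]$. This function is nonincreasing and vanishes for $t\ge\hat s$.

\begin{lemma}[Overfitting]\label{lem:over}
With high probability, every grid point $t\in[t_*,\hat s)$ satisfies
\[
L_{(t,\infty)}(\hat p)-L_{(t,\infty)}(q_0)\le\gamma\Lambda\,m(t)+C\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Write $\Delta_B(p)=L_B(p)-L_B(p_0)$. For a deterministic interval $B\subset[t_*,\infty)$ and a deterministic $p\ge0$ integrable on $B$,
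\begin{equation}\label{eq:evalue}
Ee^{\Delta_B(p)}=\Big(1+\int_B(p-p_0)\Big)^n\exp\Big(-n\int_B(p-p_0)\Big)\le1 .
\end{equation}
The same calculation and \textbf{R2} give, for $t\ge t_*$,
\[
Ee^{-\Delta_{(t,\infty)}(q_0)}\le\exp\Big(n\int_t^\infty\frac{(p_0-q_0)^2}{q_0}\Big)\le C .
\]
By Markov's inequality and a union bound, $-\Delta_{(t,\infty)}(q_0)\le2\Lambda$ at all grid points of $[t_*,M]$, with probability tending to one. So it suffices to bound $\Delta_{(t,\infty)}(\hat p)$.

Let $t'$ be the largest grid point at most $\hat s-1/n$, and $t''$ the least grid point at least $\hat s$. Put $B=(t,t']$ and $B'=(t'',M]$; either may be empty. The rest of $(t,\infty)$ consists of $(M,\infty)$ and an interval of length at most $3/n$. It contains $O(\Lambda)$ observations and has true probability $O(1/n)$. It therefore contributes at most $C\Lambda^2$.

\emph{Step 1: the Lomax part.} Write
\[
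\log\hat q(u)=\omega+u-(\eta+1)\log(\vartheta e^u+1-\vartheta),\qquad\vartheta=1/(1+\theta).
\]
For $u\in J$ this is $n^C$-Lipschitz in $(\omega,\eta,\vartheta)\in\R\times[0,n^\kappa]\times[0,1]$. We have $\hat q\le n^\kappa$ on $B'$, so either $|\omega|\le n^C$ or $\hat q\le n^{-3}$ throughout $B'$. Hence there is a deterministic set of at most $n^C$ functions, one of which lies between $\hat q$ and $\hat q+n^{-2}$ on $B'$. Apply \eqref{eq:evalue} and a union bound over these functions and over $t''$. This gives $\Delta_{B'}(\hat q)\le C\Lambda$ with high probability.

\emph{Step 2: a reference measure.} Put $\sigma=n^{-\kappa/2}\le1/n$. Consider all pairs $(I,h)$ in which $h\in[\sigma/2,1]$ is a power of two and $I\subset[t_*-2,M+2]$ is a closed interval with endpoints in $h\Z$ and $h\le|I|\le3Mh$. There are $O(\Lambda)$ values of $h$, and $O(\Lambda^2/h)$ intervals for each. Give each pair the weight $ch/\Lambda^3$, so that the weights sum to at most one. By \eqref{eq:E},
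\[
N(I)\le\bar N_h:=C\Lambda(1+n^{2r}h).
\]
Given $(I,h)$, let $v$ be uniform on the ball $\{v\in V:\|v\|_I\le C_1\Lambda\}$, where $C_1$ is a large constant. This defines a measure $\Pi$ of mass at most one on triples $(I,h,v)$.

To $m$ triples associate the function $P=n^{-2}+\sum_{j\le m}1_{I_j}e^{v_j}$. By \eqref{eq:evalue}, Fubini's theorem and Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:mixbound}
\int e^{\Delta_B(P)}\,d\Pi^{\otimes m}\le n^5
\end{equation}
for all $0\le m\le n^2$ and all intervals $B\subset[t_*,M]$ with grid endpoints.

\emph{Step 3: describing the fitted kernels.} Relabel the kernels that reach $n^{-5}$ on $B$ as $\hat k_1,\dots,\hat k_m$, so that $m\le m(t)$. Every kernel satisfies
\[
\log\frac{k(u+v)}{k(u)}=-a(e^v-1-v)+(a-be^u)(e^v-1).
\]
For an admissible kernel this is at least $-1$ when $|v|\le\sigma$ and $v$ has the sign of $a-be^u$. Therefore the interval
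\[
T_j=\{u\in[t-1/n,\,t'+1/n]:\hat k_j(u)\ge n^{-6}\}
\]
has length at least $\sigma$. On it, $|\log\hat k_j|\le C\Lambda$. Let $h_j$ be the largest power of two not exceeding $\min(|T_j|,1)$. Let $I_j$ be the smallest interval with endpoints in $h_j\Z$ that contains $T_j$. Then $(I_j,h_j)$ is one of the pairs of Step~2, and Lemma~\ref{lem:V} gives $\|\log\hat k_j\|_{I_j}\le C\Lambda$.

Take $v_j=\log\hat k_j$. The associated function satisfies $\hat p\le P\le\hat p+n^{-2}$ on $B$, so $\Delta_B(\hat p)\le\Delta_B(P)+1$.

If $n\int_{I_j\cap B}e^{v_j}>\bar N_{h_j}$, lower the constant term of $v_j$ until equality holds. This increases $\Delta_B(P)$, because its derivative in that constant is at most $N(I_j)-n\int_{I_j\cap B}e^{v_j}$. The constant changes by at most $\Lambda$. We may thus assume that, for all $j$,
\[
n\int_{I_j\cap B}e^{v_j}\le\bar N_{h_j},\qquad\|v_j\|_{I_j}\le C_1\Lambda-1 .
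\]

\emph{Step 4: averaging.} Let the $\xi_j$ be independent and uniform on the balls $\{\xi\in V:\|\xi\|_{I_j}\le\bar N_{h_j}^{-1/2}\}$. Let $P_\xi$ be the function associated with the $v_j+\xi_j$. The $\xi_j$ are symmetric and $\log P_\xi(u)$ is convex in $\xi$, so $E_\xi\log P_\xi(u)\ge\log P(u)$. On $I_j$,
\[
E_\xi e^{\xi_j(u)}=E_\xi\cosh\xi_j(u)\le1+1/\bar N_{h_j}.
\]
Hence $E_\xi\Delta_B(P_\xi)\ge\Delta_B(P)-m$.

Since $\dim V=3$, the $j$th ball, translated to $v_j$, has $\Pi$-measure $ch_j\Lambda^{-3}(C_1\Lambda)^{-3}\bar N_{h_j}^{-3/2}$. Restrict the integral in \eqref{eq:mixbound} to the product of these balls and apply Jensen's inequality. We obtain
\[
\Delta_B(P)\le5\Lambda+\sum_{j\le m}\Big\{\log\frac1{h_j}+\frac32\log(1+n^{2r}h_j)+C\log\Lambda\Big\}.
\]
If $n^{2r}h_j\le1$, the summand is at most $\kappa\Lambda/2+C\log\Lambda$. Otherwise it is at most $3r\Lambda+C\log\Lambda$, because $h_j\le1$. Both bounds are below $\gamma\Lambda$.
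\end{proof}

\begin{lemma}\label{lem:count}
Fix $\delta\in(0,1)$. On the event of Lemma~\ref{lem:over}, $m(t_*+2\delta\Lambda)\le C\Lambda$.
\end{lemma}

\begin{proof}
Let $t\in[t_*,\hat s)$ be a grid point. By \eqref{eq:E}, it is an allowed threshold. Suppose that a mixture of $g'$ admissible kernels dominates $\hat p$ on $[-M,t]$, with excess mass at most $1/n$ on $(-\infty,t]$. Splice it to $q_0$ at $t$. By \eqref{eq:opt} and Lemma~\ref{lem:over},
\begin{equation}\label{eq:save}
\hat g-g'\le\varrho\,m(t)+C\Lambda,\qquad\varrho=2\gamma/3<1 .
\end{equation}
We use two such mixtures.

For the first, delete the kernels that are counted by $m(t)$ but do not cross $t$, and add $k_0$. The deleted kernels are below $n^{-5}$ on $(-\infty,t]$. By Lemma~\ref{lem:cross}, $\hat g-g'\ge m(t)-C\Lambda^3$. So \eqref{eq:save} gives $m(t)\le C\Lambda^3$.

For the second, apply Lemma~\ref{lem:comp}(b), preserving the integral over $(-\infty,t]$, and add $k_0$. Then \eqref{eq:save} gives
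\begin{equation}\label{eq:rec}
m(t+\ell)\le\varrho\,m(t)+C\Lambda^2/\ell,\qquad8\le\ell\le\Lambda .
\end{equation}
Both conclusions are trivial for $t\ge\hat s$.

Put $i_0=\lceil\Lambda^{1/3}\rceil$. Starting from $t_*$, apply \eqref{eq:rec} with $\ell=\lfloor\delta\Lambda/i^2\rfloor$ for $i=i_0,i_0-1,\dots,1$. The steps add up to less than $2\delta\Lambda$. Therefore
\[
m(t_*+2\delta\Lambda)\le C\varrho^{i_0}\Lambda^3+C\Lambda\sum_{i\ge1}i^2\varrho^{i-1}\le C\Lambda .\qedhere
\]
\end{proof}

\subsection{A gap theorem for Gamma mixtures}

Multiplying a kernel by $e^{\alpha u}$ adds $\alpha$ to its shape. A fit to a power law therefore yields a fit to the constant $1$ by kernels whose shapes are bounded away from zero. The next two lemmas are deterministic.

\begin{lemma}\label{lem:gap}
Let $a_0,D>0$. There is no countable family of kernels $k_j$, with shapes $a_j\ge a_0$ and modes $\zeta_j$, such that
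\[
\sum_jk_j=1\ \text{ on }\R,\qquad\#\{j:|\zeta_j|\le R\}\le DR\ \text{ for all }R\ge1 .
\]
\end{lemma}

\begin{proof}
Suppose that there is one. Write
\[
k_j(u)=c_j\exp\{a_j(1+u-\zeta_j)-b_je^u\},\qquad b_j=a_je^{-\zeta_j},\qquad c_j=k_j(\zeta_j)\le1 .
\]
Call $j$ a \emph{left index} if $\zeta_j\le0$. A left index has $|\zeta_j|\le\log(b_j/a_0)$, so
\begin{equation}\label{eq:logcount}
\#\{j\text{ left}:b_j\le T\}\le C\log T,\qquad T\ge2 .
\end{equation}

\emph{Step 1: a substantial kernel preceded by a gap.} By Stirling's formula, $\int k_j\le Cc_ja_j^{-1/2}$. Call $j$ \emph{heavy} if $a_j\le B$ and $c_j\ge1/B$, where $B$ is a large constant. The sum of all kernels has integral $R$ over $[-3R,-2R]$. By \eqref{eq:slope} and $\sum k_j=1$, the kernels with modes outside $[-4R,-R]$ contribute $O(1)$ to this integral. The non-heavy kernels with modes inside contribute at most $CDRB^{-1/2}\le R/2$. For large $R$, at least $cR$ heavy kernels therefore have modes in $[-4R,-R]$.

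Each heavy kernel is at least $c$ within distance one of its mode. So a unit interval contains only boundedly many heavy modes. Also $\log b_j=-\zeta_j+O(1)$ for heavy $j$. We can thus select at least $cR$ of these heavy indices so that the windows $[b_j/2,b_j]$ are disjoint. All the windows lie in $[ce^R,Ce^{4R}]$. By \eqref{eq:logcount}, one of them contains $b_i$ for only $O(1)$ left indices $i$.

Letting $R\to\infty$, we obtain a sequence of heavy left indices $j$ with $T=b_j\to\infty$. Along a subsequence, the boundedly many ratios $b_i/T\in[1/2,1]$ converge. Hence there is $\varepsilon\in(0,1/2)$ such that every left index $i$ satisfies
\begin{equation}\label{eq:gap}
b_i\le(1-\varepsilon)T\qquad\text{or}\qquad b_i\ge(1-o(1))T,
\end{equation}
uniformly in $i$. Call these indices \emph{low} and \emph{high}, respectively. The index $j$ itself is high.

\emph{Step 2: analytic continuation.} For complex $u$ and $\zeta_i\ge\re u+3$, we have $|k_i(u)|\le\exp\{a_0(2+\re u-\zeta_i)\}$. So $\Psi=1-\sum_{\zeta_i>0}k_i$ is an entire function, and it does not depend on $T$.

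Put $x=\re e^u$. For left indices and $u$ in a fixed compact set,
\begin{equation}\label{eq:dirichlet}
|k_i(u)|\le\exp\{-b_i(x-\varepsilon_i)\},\qquad\varepsilon_i=e^{\zeta_i}(C+|\zeta_i|).
\end{equation}
Here $\varepsilon_i\to0$ as $b_i\to\infty$, since the modes are locally finite. By \eqref{eq:logcount}, the sum over left indices converges locally uniformly in the strip $|\operatorname{Im}u|<\pi/2$. It equals $\Psi$ on $\R$, and hence throughout the strip. Thus the entire function
\[
E_T=\Psi-\sum_{i\text{ low}}k_i
\]
equals $\sum_{i\text{ high}}k_i$ in the strip.

\emph{Step 3: the contradiction.} Consider the subharmonic function
\[
v_T(u)=T^{-1}\log|E_T(u)|+x
\]
on $|u|\le2$. Write $x_-=\max(-x,0)$. By its definition and \eqref{eq:logcount}--\eqref{eq:dirichlet},
\[
|E_T(u)|\le\exp\{(1-\varepsilon)Tx_-+o(T)\}
\]
uniformly on this disc. So the $v_T$ are uniformly bounded above, and $\limsup v_T\le-\varepsilon x_-$ where $x\le0$.

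A point of the disc with $x>0$ lies in the strip. There the representation by high indices gives $|E_T(u)|\le\exp\{-Tx+o(T)\}$, so $\limsup v_T\le0$. The circle $|u|=2$ has an arc on which $x<0$. The sub-mean value inequality and Fatou's lemma therefore give $\limsup v_T(0)<0$.

On the other hand, all kernels are positive on $\R$. Hence $E_T(0)\ge k_j(0)\ge e^{-T}/B$, and $\liminf v_T(0)\ge0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $a_0,C_0>0$, and let $W_n$ be bounded intervals with $|W_n|\to\infty$. There is no sequence of mixtures $F_n$ with all of the following properties:
\begin{enumerate}[label=(\roman*)]
\item $F_n$ has at most $C_0|W_n|$ kernels, each of shape at least $a_0$;
\item its integral over each unit interval in $W_n$ is at most $C_0$;
\item $F_n(x_n+u)\,du$ converges vaguely to Lebesgue measure whenever $x_n$ lies in the middle third of $W_n$.
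\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there is one. Apply the weak-type Hardy--Littlewood maximal inequality to the counting measure of the modes. For a large constant $D$, it gives a point $x_n$ in the middle third such that, for every $R>0$, at most $DR$ modes lie within distance $R$ of $x_n$. Translate $x_n$ to zero.

Fix $R$. By \eqref{eq:slope} and (ii), applied on $[R,R+1]$ and $[-R-1,-R]$, for large $n$ the kernels with $|\zeta|\ge R+2$ sum to at most
\begin{equation}\label{eq:tight}
2C_0e^{-a_0(R-|u|)/2},\qquad|u|\le R .
\end{equation}

Label the kernels by increasing $|\zeta|$ and pass to a diagonal subsequence. We may assume that each label either is eventually absent, or has a mode converging in $[-\infty,\infty]$ and a shape converging in $[a_0,\infty]$. If the mode diverges, the kernel tends to zero locally, by \eqref{eq:tight}. If the mode converges and the shape diverges, the kernel concentrates at a point. Its mass then tends to zero, since the limit in (iii) has no atoms. In the remaining case its height is bounded by (ii), and we may assume that it converges locally uniformly to a kernel or to zero.

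By \eqref{eq:tight} and the bound on the number of modes, the limiting kernels form a locally uniformly convergent series whose sum is the vague limit of $F_n$. This sum is continuous, so it equals $1$ everywhere. The bound on the number of modes passes to the limit. This contradicts Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:risk}}

\begin{lemma}\label{lem:three}
Let $Q(x)=W(x+z)^{-\eta}$ and $Q_0(x)=W_0(x+z_0)^{-\alpha}$, where $W,W_0,\eta>0$, $z,z_0\ge0$ and $\alpha\in[1/A,A]$. Suppose that $|\log(Q/Q_0)|\le\varepsilon$ at $x=1,e,e^2$. If $z_0$ and $\varepsilon$ are small enough, then
\[
|\eta-\alpha|+|z-z_0|+|\log(W/W_0)|\le C\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $D_i(z)=\log\{(e^i+z)/(e^{i-1}+z)\}$ for $i=1,2$. Then $\eta D_i(z)=\alpha D_i(z_0)+O(\varepsilon)$. So $\psi=D_2/D_1$ satisfies $\psi(z)=\psi(z_0)+O(\varepsilon)$. Now
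\[
D_2(z)-D_1(z)=\log\{1+z(e-1)^2/(e+z)^2\}.
\]
Thus $\psi(0)=1$, $\psi'(0)>0$ and $\psi>1$ on $(0,\infty)$. Also $\psi(z)\to e$ as $z\to\infty$. It follows first that $z$ is small, and then that $|z-z_0|\le C\varepsilon$. The equation for $D_1$ and the value at $x=1$ give the other two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on \eqref{eq:E} and the event of Lemma~\ref{lem:over}. It suffices to prove the bounds with $\delta$ replaced by a multiple of $\delta$ depending only on $A$. We may also take $\delta$ so small that $3\alpha\delta\le r/2$ for all $\alpha,\rho\in[1/A,A]$. Put
\[
t_1=t_*+2\delta\Lambda,\qquad t_2=t_*+3\delta\Lambda .
\]
Then $nS_0(e^{t_2})\asymp n^{2r-3\alpha\delta}$, which grows polynomially.

(a) We claim that $\hat s\le t_2$ for all large $n$. Otherwise there is a sequence of sample sizes, densities, samples in these events, and selected fits with $\hat s>t_2$. We may assume that $\alpha$ converges along it. Put $W_n=(t_1,t_2]$. By Theorem~\ref{thm:cal} and \textbf{R2},
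\begin{equation}\label{eq:power}
\hat S(e^u)=(c_0/\alpha)\,e^{-\alpha u}\{1+o(1)\}\qquad\text{uniformly for }u\in W_n .
\end{equation}
Let $F_n(u)$ be $c_0^{-1}e^{\alpha u}$ times the sum of the kernels counted by $m(t_1)$. Its shapes are at least $1/A$. By Lemma~\ref{lem:count}, it has at most $C|W_n|$ terms.

On $W_n$, it differs from $c_0^{-1}e^{\alpha u}\hat p(u)$ by at most $Cn^{-3}e^{\alpha t_2}=o(1)$. Taking differences in \eqref{eq:power} therefore gives, for each fixed bounded interval $I$,
\[
\int_I\{F_n(x+u)-1\}e^{-\alpha u}\,du\to0,
\]
uniformly over $x$ with $x+I\subset W_n$. This implies (ii) and (iii) of Lemma~\ref{lem:compact}, a contradiction.

Hence $\hat\tau\le e^{t_2}$. By \eqref{eq:E}, $\hat n_t\ge cn^{2r-3\alpha\delta}$.

(b) Put $T=e^{t_2}$ and $\varepsilon=\Lambda^5n^{-r+3\alpha\delta/2}$. Theorem~\ref{thm:cal} gives $|\log(\hat S/S_0)|\le C\varepsilon$ on $(0,e^2T]$. Let $S_*(y)=(c_0/\alpha)(y+\theta_0)^{-\alpha}$. By \textbf{R2}, $|\log(S_0/S_*)|\le CT^{-\rho}\le C\varepsilon$ on $[T,\infty)$.

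Since $\hat\tau\le T$, Lemma~\ref{lem:three} applies to $Q(x)=\hat S(Tx)$ and $Q_0(x)=S_*(Tx)$ for $x\ge1$. It gives $|\hat\eta-\alpha|\le C\varepsilon$ and
\[
|\log\{\hat S(y)/S_0(y)\}|\le C\varepsilon\{1+\log(y/T)\},\qquad y\ge T .
\]

(c) Now let $T=n^{1/(\alpha+2\rho)-\delta}$, with $\delta$ small enough that $T\to\infty$. Suppose that $\hat\tau\le T$ along a sequence of samples in the same events. We have $\Lambda^5\{nS_0(T)\}^{-1/2}=o(T^{-\rho})$. Theorem~\ref{thm:cal} and the assumption on $R_0$ give, for each fixed $x\ge1$,
\[
T^\rho\log\frac{\hat S(Tx)}{S_*(Tx)}\to\frac{\alpha D_0}{\alpha+\rho}\,x^{-\rho}.
\]
By Lemma~\ref{lem:three}, the three parameter differences are $O(T^{-\rho})$. Along a subsequence, the left side therefore tends to $c_1+c_2\log x+c_3/x$ for some real constants $c_1,c_2,c_3$. This is impossible, since $D_0\ne0$ and $\rho\notin\{0,1\}$.

Hence $\hat\tau>T$ for large $n$, and \eqref{eq:E} gives $\hat n_t\le Cn^{2r+\alpha\delta}$. Together with (a), this proves (c).
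\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
We may assume $\delta<r$. Apply Theorem~\ref{thm:main}(b) with $\delta/2$, and put $\varepsilon=n^{-r+\delta/2}$. The relative error of $\hat S(y)$ is then $O(\varepsilon\Lambda)$ on any polynomial range of $y$. This proves the first assertion.

The true quantile $y_p$ tends to infinity and is at most $n^C$. For large $y$, we have $yf_0(y)/S_0(y)\ge\alpha/2$. Hence $\hat S(y_pe^h)<p<\hat S(y_pe^{-h})$ for $h=C\varepsilon\Lambda$, which proves the second assertion.

For the third, put $\bar y=\max(y,1)$. For $v\ge y$,
\[
|\hat S(v)-S_0(v)|\le C\varepsilon\{\Lambda+\log_+(v/\bar y)\}\max(1,v/\bar y)^\varepsilon S_0(v).
\]
Since $S_0(v)\asymp(1+v)^{-\alpha}$ and $\alpha\ge1+1/A$, the integral of this bound over $(y,\infty)$ is at most $C\varepsilon\Lambda\int_y^\infty S_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

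Put $K_n=\lceil\Lambda^9\rceil$, and define $u_n$ by $nS_0(e^{u_n})=2K_n$. By \eqref{eq:E}, the $K_n$ largest $U_i$ exceed $u_n$. By \textbf{R2}, $p_0\le CK_n/n$ on $(u_n,\infty)$. The expected number of pairs of observations in this region within distance $n^{-\delta/4}$ is therefore $O(K_n^2n^{-\delta/4})=o(1)$. We may assume that there are no such pairs.

Suppose that $\hat n_t\ge K_n$, and let $x_0>\hat s$ be the $K_n$th largest observation. By \eqref{eq:cal}, $n\int_{x_0}^\infty\hat q\le C\Lambda^9$. Since $\hat q$ is log-concave, the set
\[
\{u\ge x_0:\hat q(u)>n^{\delta/2-1}\}
\]
is an interval of length at most $C\Lambda^9n^{-\delta/2}$. It contains at most one observation. So $\hat q(U_i)\le n^{\delta/2-1}$ at $K_n-1$ of the largest observations.

Use Lemma~\ref{lem:splice} with $x=\max U_i$ and $z=1$ to move the threshold to the sample maximum, keeping the tail $\hat q$. At each of the $K_n-1$ observations, add a kernel with that mode, shape $n^\kappa$ and total mass $1/n$. Its height is at least $cn^{\kappa/2-1}$. The logarithm of the density at that observation thus exceeds $\log\hat p$ by at least $(\kappa/2-\delta/2)\Lambda-C$.

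Each added kernel costs at most $\lambda_n+1$. The splicing costs at most $C\Lambda^9$, including the losses at all other observations. Altogether $L-\lambda_ng$ increases by at least
\[
(K_n-1)(\delta\Lambda/2-C)-C\Lambda^9>\Lambda^2 .
\]
This contradicts \eqref{eq:opt}, so $\hat n_t<K_n$. \qed

\end{document}
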